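# Gradient Perturbation is Nearly Instance-Optimal for Differentially Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility guarantees for differentially private convex optimization usually describe the objective by one number, such as its minimum curvature, its growth exponent, or the expected curvature of Yu et al. (2020). We show that the attainable utility is governed by the *expected width*, the amount by which a Gaussian linear term lowers the minimum of the objective. For every convex Lipschitz loss, gradient perturbation applied to Moreau envelopes has excess empirical risk at most the expected width, plus an inverse polynomial term. It needs neither smoothness nor knowledge of the shape of the objective. We also prove a lower bound around every dataset, valid for all $(\epsilon,\delta)$-private algorithms, that matches up to polylogarithmic factors in the noise level. Our guarantee recovers the known strongly convex, growth and Gaussian width rates up to logarithms, and it can be polynomially smaller than all of them. Under the hypotheses of Yu et al., we remove a condition number from their first bound and a logarithm from their second.

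## 1 Introduction

Models fitted to personal records can reveal those records, and differential privacy (DP) (Dwork et al., 2006) is the standard way to limit this risk. We consider differentially private empirical risk minimization (DP-ERM) with convex Lipschitz losses. The randomness required for privacy can be added to the output, to the objective (Chaudhuri et al., 2011; Kifer et al., 2012), or to the gradients (Bassily et al., 2014).

The worst-case rates are known (Bassily et al., 2014), and later work has identified problems that are easier. Talwar et al. (2014) replace the dimension by the Gaussian width of the constraint set, given a suitable mirror map. Yu et al. (2020) replace the minimum curvature by an *expected curvature* in the analysis of private gradient descent (DP-GD) and its stochastic version (DP-SGD). Asi et al. (2021) adapt to objectives that grow like a power of the distance to the minimizer. Table 1 lists these results.

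Each of these guarantees uses only part of the geometry. The first ignores the objective, and the other two require growth in every direction. An objective on a ball that is well curved in all directions but one is covered only by the worst-case rate. This raises the following question.

> Which quantity determines the privacy cost of a given convex objective, and can gradient perturbation attain it?

We answer it with the *expected width* $W_F$ of the objective $F$. Our results are as follows.

- We prove that one gradient perturbation algorithm attains the expected width on every convex Lipschitz objective (Theorem 1). In particular, the minimum curvature can be replaced by the harmonic mean of the curvatures, even for nonsmooth losses.
- We improve both expected curvature guarantees of Yu et al. (2020) under their own hypotheses (Theorem 2).
- We prove that no private algorithm does better around any dataset, up to polylogarithmic factors in the noise level (Theorem 3).

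To our knowledge, this is the first instance-wise characterization of DP-ERM for general convex objectives in high dimension. Instance-optimal methods were known for one-dimensional stochastic convex optimization (Zhu et al., 2016) and for one-dimensional private statistics (Asi and Duchi, 2020).

| Result | Extra assumption | Excess risk |
|---|---|---|
| Bassily et al. (2014) | none; $\mu$-strong convexity | $R\tau\sqrt p$; $\ p\tau^2/\mu$ |
| Talwar et al. (2014) | suitable mirror map | $\tau\,w(\mathcal C)$ |
| Asi et al. (2021), privacy term | growth $\frac\lambda\kappa\lVert x-x_*\rVert^\kappa$ | $\lambda^{-\frac1{\kappa-1}}(\tau\sqrt p)^{\frac{\kappa}{\kappa-1}}$ |
| Yu et al. (2020), DP-GD | expected curvature $\nu$, $\beta$-smooth | $\beta p\tau^2\log(n)/\nu^2$ |
| Theorem 2 | as in the previous row | $p\tau^2\sqrt{\log n}/\nu$ |
| Yu et al. (2020), DP-SGD | expected curvature $\nu$ | $p\tau^2\log(n)/\nu$ |
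| Theorem 2 | as in the previous row | $p\tau^2/\nu$ |
| **Theorem 1** | **none** | $W_F(O(\tau\log(np)))$ |
| **Theorem 3 (lower bound)** | $p\le n^2\epsilon^2$, $\delta\le n^{-2}$ | $W_F(\tau/\mathrm{polylog}(n/\delta))$ |

*Table 1: Bounds under $(\epsilon,\delta)$-DP, up to constants, for $n$ records and $p$ parameters. Here $\tau=4L\sqrt{\log(1/\delta)}/(n\epsilon)$, and the constraint set $\mathcal C$ has diameter $R$ and Gaussian width $w(\mathcal C)$. The first three rows hide logarithms. The last two omit an inverse polynomial additive term.*

## 2 Preliminary

Let $\mathcal C\subset\mathbb R^p$ be compact and convex with diameter $R>0$. A dataset $D=\{d_1,\dots,d_n\}$ defines the objective $F(x)=\frac1n\sum_i f(x;d_i)$, where each $f(\cdot;d):\mathbb R^p\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm. We fix a minimizer $x_*$ of $F$ over $\mathcal C$ and write $F_*=F(x_*)$. The excess risk of an output $x_{out}\in\mathcal C$ is $F(x_{out})-F_*$.

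We write $\nabla F$ for a subgradient and $\Pi_K$ for the projection onto $K$. We call $F$ $\beta$-smooth if $\langle\nabla F(x)-\nabla F(y),x-y\rangle\le\beta\|x-y\|^2$ for all $x,y$.

**Definition 1** ($(\epsilon,\delta)$-DP). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ of equal size that differ in one record.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, and
$$\tau=\frac{4L\sqrt{\log(1/\delta)}}{n\epsilon}.$$

**Lemma 1** (Bun and Steinke, 2016). *Adaptively releasing statistics of $\ell_2$-sensitivity $2L/n$ with noises $\mathcal N(0,\sigma_t^2I_p)$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, where $\rho=\frac{2L^2}{n^2}\sum_t\sigma_t^{-2}$.*

If $\sum_t\sigma_t^{-2}\le\tau^{-2}$, then $\rho\le\epsilon^2/(8\log(1/\delta))$, so the release is $(\epsilon,\delta)$-DP.

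The symbol $\xi$ always denotes a standard Gaussian vector in $\mathbb R^p$. The Gaussian width of a compact set $K$ is $w(K)=\mathbb E\max_{x\in K}\langle\xi,x\rangle$. Restricting the maximum to two points gives
$$\operatorname{diam}(K)\le\sqrt{2\pi}\,w(K).\tag{1}$$

We use three standard Gaussian inequalities (Boucheron et al., 2013). Let $h$ be $b$-Lipschitz and let $q$ be smooth and positive.

- *Poincaré:* $\operatorname{Var}h(\xi)\le b^2$.
- *Concentration:* $\Pr[h(\xi)-\mathbb Eh(\xi)\ge a]\le e^{-a^2/(2b^2)}$ for $a>0$.
- *Log-Sobolev:* $\mathbb E[q\log(q/\mathbb Eq)]\le\frac12\mathbb E[\|\nabla q\|^2/q]$, with $q$ evaluated at $\xi$.

## 3 Main Results

We first introduce the expected width and bound it in examples. We then prove the two utility guarantees and the lower bound.

### 3.1 Expected Width

**Definition 2** (Expected width). The expected width of $F$ at noise level $s\ge0$ is
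$$W_F(s)=F_*-\mathbb E\min_{x\in\mathcal C}\big[F(x)+s\langle\xi,x\rangle\big]=\mathbb E\max_{x\in\mathcal C}\big[s\langle\xi,x-x_*\rangle-(F(x)-F_*)\big].$$

This is a Gaussian average of the convex conjugate, which is known in convex geometry as a functional mean width (see Rotem, 2012). The function $W_F$ is convex and nonnegative with $W_F(0)=0$, so it is nondecreasing.

**Example 1.**

(a) Every $F$ satisfies $W_F(s)\le s\,w(\mathcal C)\le sR\sqrt p$.

(b) If $F(x)-F_*\ge\frac\lambda\kappa\|x-x_*\|^\kappa$ on $\mathcal C$ with $\kappa>1$, then $W_F(s)\le\lambda^{-1/(\kappa-1)}\,\mathbb E\|s\xi\|^{\kappa/(\kappa-1)}$.

(c) If $F(x)-F_*\ge\frac12(x-x_*)^\top H(x-x_*)$ on $\mathcal C$ with $H\succeq0$, then
$$W_F(s)\le\inf_{\lambda>0}\Big[\frac{\lambda R^2}2+\frac{s^2}2\operatorname{tr}\big((H+\lambda I)^{-1}\big)\Big].$$

*Proof.* For (a), drop the term $F(x)-F_*\ge0$. For (b), insert the lower bound and maximize over $\mathbb R^p$. For (c), do the same with the lower bound $\frac12(x-x_*)^\top(H+\lambda I)(x-x_*)-\frac\lambda2R^2$. ∎

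For invertible $H$, part (c) gives $W_F(s)\le\frac{s^2}2\operatorname{tr}(H^{-1})$. This is the strongly convex rate with the smallest eigenvalue replaced by the harmonic mean of the eigenvalues. The same trace appears in the asymptotics of averaged SGD on smooth problems (Polyak and Juditsky, 1992). Here $F$ need not be differentiable.

The gain can be polynomial. Let $\mathcal C$ be the unit ball, $L=\epsilon=1$ and $p=n$. Suppose $F$ is constant along one unknown direction, and (c) holds with all other eigenvalues equal to $1$. Then $F$ has neither strong convexity nor $\kappa$-growth, and $R\tau\sqrt p$ and $\tau w(\mathcal C)$ are both $\tilde\Theta(n^{-1/2})$. Taking $\lambda=s/R$ gives $W_F(s)\le Rs+ps^2/2$, which is $\tilde O(1/n)$ at $s=\tilde O(\tau)$.

### 3.2 New Utility Guarantee for Every Convex Objective

Algorithm 1 perturbs the gradient of the Moreau envelope $x\mapsto\min_{y\in\mathcal C}[F(y)+\|y-x\|^2/(2\eta_t)]$ and halves $\eta_t$ at each step. It combines the recursive regularization of Allen-Zhu (2018), which Arora et al. (2023) used to find stationary points privately, with the iterative localization of Feldman et al. (2020). Our contribution is its analysis through $W_F$.

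> **Algorithm 1** (DP-GD on Moreau envelopes)
>
> **Input:** $x_1\in\mathcal C$; number of steps $T$; initial rate $\eta$; noise levels $\sigma_1,\dots,\sigma_T$.
>
> **For** $t=1,\dots,T$:
> 1. Set $\eta_t=2^{1-t}\eta$ and $y_t=\arg\min_{y\in\mathcal C}\,[F(y)+\|y-x_t\|^2/(2\eta_t)]$.
> 2. Set $g_t=(x_t-y_t)/\eta_t$ and draw $z_t\sim\mathcal N(0,\sigma_t^2I_p)$.
> 3. Set $x_{t+1}=x_t-\frac{\eta_t}2(g_t+z_t)$.
>
> **Output:** $x_{out}=\Pi_{\mathcal C}\big(x_T-\eta_T(g_T+z_T)\big)$.

**Lemma 2.** *Given $x_t$, the vector $g_t$ has sensitivity at most $2L/n$. Moreover, for every realization of the noise,*
$$F(y_T)-F_*\le\frac{\|x_1-x_*\|^2}{2\eta}+\sum_{t<T}\Big[\langle z_t,y_t-y_T\rangle-\frac{\|y_t-y_T\|^2}{2\eta_t}\Big],\tag{2}$$
$$F(x_{out})\le F(y_T)+L\eta_T\|z_T\|.\tag{3}$$

*Proof.* Let $F'$ and $y_t'$ come from a neighboring dataset with the same $x_t$. Adding the strong convexity inequalities at the two minimizers gives
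$$\|y_t-y_t'\|^2/\eta_t\le(F-F')(y_t')-(F-F')(y_t)\le\tfrac{2L}n\|y_t-y_t'\|.$$
This is the sensitivity bound.

Define $\Phi_1(y)=F(y)+\|y-x_1\|^2/(2\eta)$ and
$$\Phi_{t+1}(y)=\Phi_t(y)+\frac{\|y-y_t\|^2}{2\eta_t}+\langle z_t,y-y_t\rangle.$$
The update reads $x_{t+1}=\frac12(x_t+y_t-\eta_tz_t)$. Completing the square shows by induction that $\Phi_t(y)$ equals $F(y)+\|y-x_t\|^2/(2\eta_t)$ plus a constant. Hence $y_t$ minimizes $\Phi_t$ over $\mathcal C$, and
$$\Phi_{t+1}(y_{t+1})\le\Phi_{t+1}(y_t)=\Phi_t(y_t).$$
Therefore $\Phi_T(y_T)\le\Phi_1(x_*)$, and expanding $\Phi_T$ gives (2). Finally, $x_{out}=\Pi_{\mathcal C}(y_T-\eta_Tz_T)$ is within $\eta_T\|z_T\|$ of $y_T$, which gives (3). ∎

**Theorem 1.** *For any $T\ge1$, Algorithm 1 with $\sigma_t=\tau\sqrt T$ and $\eta=2^{T/2}R/L$ is $(\epsilon,\delta)$-DP. On every dataset,*
$$\mathbb E[F(x_{out})-F_*]\le W_F(2T\tau)+2^{-T/2}R\big(L+2\tau\sqrt{pT}\big).$$

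*Proof.* The iterates $x_t$ and the output are functions of the vectors $g_t+z_t$, so privacy follows from Lemmas 1 and 2.

Let $\mathcal E=\mathbb E[F(y_T)-F_*]$ and $Z=-\sum_{t<T}z_t$. Since $z_t$ is independent of $y_t$, we have $\mathbb E\langle z_t,y_t-x_*\rangle=0$. Dropping the negative squares in (2) yields
$$\mathcal E\le\frac{R^2}{2\eta}+\mathbb E\langle Z,y_T-x_*\rangle.$$
The vector $Z$ is Gaussian with covariance $T(T-1)\tau^2I_p$, and $y_T\in\mathcal C$. Definition 2 and the monotonicity of $W_F$ give
$$\mathbb E\langle2Z,y_T-x_*\rangle-\mathcal E\le W_F(2T\tau).$$
Together these imply $\mathcal E\le R^2/\eta+W_F(2T\tau)$. By (3), the output step adds at most $2^{1-T}\eta L\tau\sqrt{pT}$ in expectation. Substituting $\eta$ completes the proof. ∎

**Remark 1.** For any fixed $k$, some $T=O(\log(np))$ makes the second term at most $R(L+\tau)(np)^{-k}$. A single run then attains all the bounds of Example 1 without knowing $\kappa$, $\lambda$ or $H$.

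**Remark 2.** Step 1 need not be exact. Suppose a deterministic solver finds $y_t$ to within $\chi\eta_t$, where $\chi\le L/n$. The sensitivity is then at most $4L/n$, so doubling $\tau$ preserves privacy. The run coincides with an exact run in which each $z_t$ is shifted by at most $\chi$. Since (2) and (3) hold for every realization, the bound grows by at most a further $2\chi R(T+1)$. Thus $T$ strongly convex solves of inverse polynomial accuracy suffice.

### 3.3 New Utility Guarantee under Expected Curvature

**Definition 3** (Yu et al., 2020). $F$ has expected curvature $\nu$ at noise level $s$ if, for all $x\in\mathcal C$ and $\tilde x=x+s\xi$,
$$\mathbb E\langle\nabla F(\tilde x),\tilde x-x_*\rangle\ge\nu\,\mathbb E\|\tilde x-x_*\|^2.$$

Yu et al. require this for all $x\in\mathbb R^p$, which a globally Lipschitz function cannot satisfy with $\nu>0$. We require it only on $\mathcal C$. Their algorithms take $\nu$ as an input, and with that information we can avoid the factor $T$ in Theorem 1.

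**Theorem 2.** *Suppose $F$ has expected curvature $\nu>0$ at noise level $s$. Let $\zeta=Ls\sqrt p$. If $F$ is $\beta$-smooth, one may take $\zeta=\beta ps^2$ instead. Given $\nu$ and $\zeta$, Algorithm 1 with restarts is $(\epsilon,\delta)$-DP and satisfies*
$$\mathbb E[F(x_{out})-F_*]=O\Big(\frac{p\tau^2}\nu+\tau\sqrt{\frac{p\zeta}\nu}\Big).$$

*Proof.* For either choice of $\zeta$ and every $y$, we have $\mathbb E\langle\nabla F(y+s\xi),s\xi\rangle\le\zeta$. In the smooth case this follows after subtracting $\mathbb E\langle\nabla F(y),s\xi\rangle=0$.

Fix $x\in\mathcal C$, and put $y=(x+x_*)/2$ and $\tilde y=y+s\xi$. By convexity,
$$F(x)\ge F(\tilde y)+\langle\nabla F(\tilde y),(\tilde y-x_*)-2s\xi\rangle.$$
Take expectations, and use $\mathbb EF(\tilde y)\ge F(y)\ge F_*$ and Definition 3 at $y$. This gives
$$F(x)-F_*\ge\frac\nu4\|x-x_*\|^2-2\zeta.\tag{4}$$

We now use a standard restart argument. Run Algorithm 1 $M$ times, starting each run at the previous output. Run $i$ uses
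$$\eta=\max\Big\{\frac8\nu,\sqrt{\frac{\zeta}{\nu p\tau^2}}\Big\},\qquad\sigma_t^2=2(3/2)^t\tau_i^2,\qquad\tau_i^2=2^{M-i+1}\tau^2.$$
The sum of $\sigma_t^{-2}$ over all runs is at most $\sum_i\tau_i^{-2}\le\tau^{-2}$, which proves privacy.

Each summand in (2) is at most $\eta_t\|z_t\|^2/2$, so the sum has expectation at most $6\eta p\tau_i^2$. Since $\eta_T\sigma_T$ decays geometrically, some $T=O(\log(2+L/\tau))$ makes the last term of (3) at most $\eta p\tau_i^2$ in expectation.

Let $\mathcal E_i$ be the expected excess risk after run $i$, so that $\mathcal E_0\le LR$. By (4),
$$\mathcal E_i\le\frac2{\eta\nu}(\mathcal E_{i-1}+2\zeta)+7\eta p\tau_i^2\le\frac14\mathcal E_{i-1}+\frac{4\zeta}{\eta\nu}+7\eta p\tau_i^2.$$
Hence $\mathcal E_M\le4^{-M}LR+\frac{16\zeta}{3\eta\nu}+28\eta p\tau^2$. Choose $M$ with $4^{-M}LR\le p\tau^2/\nu$ and substitute $\eta$. ∎

We compare at the noise levels that Yu et al. use in their proofs.

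- **DP-GD.** With step size $\eta'\le1/\beta$, they use $s^2=\eta'\tau^2\log(n)/\nu$. Then $\zeta\le p\tau^2\log(n)/\nu$, and Theorem 2 gives $O(p\tau^2\sqrt{\log n}/\nu)$. This improves their bound by the factor $(\beta/\nu)\sqrt{\log n}$.
- **DP-SGD.** Their last steps use $s=O(L\sqrt{\log(1/\delta)}/(\nu n^2\epsilon^2))$. Then $\zeta=O(p\tau^2/\nu)$, and Theorem 2 gives $O(p\tau^2/\nu)$. This improves their bound by the factor $\log n$.

**Remark 3.** Inequality (4) shows that expected curvature forces growth in every direction, up to the slack $2\zeta$. It also gives $W_F(s')\le2\zeta+ps'^2/\nu$ for all $s'$. So Theorem 1 recovers both rates up to logarithms without knowing $\nu$.

### 3.4 A Lower Bound for Every Convex Objective

No lower bound can hold for a single dataset, because an algorithm may always output its minimizer. We therefore use a small family around it.

**Definition 4** (Extension). An $r$-extension of $D$ appends at most $\lceil\sqrt p/\epsilon\rceil$ records to $D$. Their losses must be nonnegative, convex and $L$-Lipschitz, and their sum $n\phi$ must satisfy $\min_{\mathcal C}(F+\phi)\le F_*+2r$.

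An extension with $n'$ records has objective $F'=\frac n{n'}(F+\phi)$, and its value of $\tau$ is $\frac n{n'}\tau$. Since $\phi\ge0$, the first formula in Definition 2 gives, for every $s\ge0$,
$$W_{F'}\big(\tfrac n{n'}s\big)=\tfrac n{n'}W_{F+\phi}(s)\le W_F(s)+2r.\tag{5}$$
Thus no extension is much harder than $D$ itself.

**Theorem 3.** *Let $n\ge8$, $p\le n^2\epsilon^2$, $\delta\le n^{-2}$ and $T\ge1$. For any dataset $D$ of size $n$, set*
$$\ell=\lceil\log_2(32p)\rceil,\qquad s=\frac{L}{2^{20}\,n\epsilon\,\ell^{3/2}\sqrt T},\qquad r=\frac12W_F(s).$$
*If $r>LRe^{-T}$, then for every $(\epsilon,\delta)$-DP algorithm there is an $r$-extension of $D$ on which its excess risk is at least $r$ with probability at least $1/8$.*

The proof uses two lemmas. The first finds a random point of a convex set that is hard to guess but stable under resampling. It rests on a decomposition of the Gaussian width over scales of metric projections, in the spirit of Pathak and Zhivotovskiy (2026).

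**Lemma 3.** *Let $K\subset\mathbb R^p$ be compact and convex with $w=w(K)>0$. There exist $\theta>0$ and a map $u:\mathbb R^p\to K$ such that $v=(\mathbb E\|u(\xi)-\mathbb Eu(\xi)\|^2)^{1/2}$ satisfies the following.*

*(i) $\theta w/\ell\le v^2\le\theta^2p$.*

*(ii) If $\xi'=\sqrt{1-\gamma^2}\,\xi+\gamma\omega$, where $\gamma\in(0,1)$ and $\omega$ is an independent standard Gaussian, then $\mathbb E\|u(\xi')-u(\xi)\|^2\le2\gamma^2\ell v^2$.*

*(iii) If $v\ge2\theta$, then $\Pr[\|u(\xi)-y\|\le v/2]\le e^{-v^2/(32\theta^2)}$ for every $y$.*

*Proof.* Define
$$A(\theta)=\max_{c\in K}\ \mathbb E\max_{x\in K}\Big[\langle\xi,x\rangle-\frac{\|x-c\|^2}{2\theta}\Big].$$
Maximizing over $x\in\mathbb R^p$ gives $A(\theta)\le\theta p/2$, and (1) gives $A(\theta)\ge w-\pi w^2/\theta$. So $A(16w)\ge3w/4$ and $A(2^{-\ell}\cdot16w)\le w/4$. Hence some $\theta$ satisfies $A(\theta)-A(\theta/2)\ge w/(2\ell)$.

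Let $c$ be optimal for this $\theta$, and let $u(\xi)=\Pi_K(c+\theta\xi)$ be the inner maximizer. Then $v^2\le\mathbb E\|u(\xi)-c\|^2\le\theta^2p$, and
$$A(\theta)\le\mathbb E\langle\xi,u(\xi)\rangle-\frac{v^2}{2\theta},\qquad A(\theta/2)\ge\mathbb E\langle\xi,u(\xi)\rangle-\frac{v^2}\theta.$$
The second inequality uses the center $\mathbb Eu(\xi)\in K$ and the point $x=u(\xi)$. Subtracting proves (i).

Projections are firmly nonexpansive, so $\|u(\xi')-u(\xi)\|^2\le\theta\langle\xi'-\xi,u(\xi')-u(\xi)\rangle$. The right side has expectation
$$2\theta\big(1-\sqrt{1-\gamma^2}\big)\,\mathbb E\langle\xi,u(\xi)\rangle\le2\gamma^2\theta w.$$
Together with (i), this proves (ii).

The function $h(\xi)=\|u(\xi)-y\|$ is $\theta$-Lipschitz and $\mathbb Eh^2\ge v^2$. By the Poincaré inequality, $\mathbb Eh\ge\sqrt{v^2-\theta^2}\ge3v/4$. Concentration applied to $-h$ gives (iii). ∎

The second lemma limits what a private algorithm learns from noisy copies of $\xi$. Bounding scores through privacy follows Barnes et al. (2020) and Cai et al. (2023). Passing from Fisher information to mutual information by a log-Sobolev inequality follows Aras et al. (2019).

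**Lemma 4.** *Let $\xi_i=\sqrt{1-\gamma^2}\,\xi+\gamma\omega_i$ for $i\le m$, where $\xi,\omega_1,\dots,\omega_m$ are independent standard Gaussians. Let $Y$ be a finitely valued output of an $(\epsilon,\delta)$-DP algorithm on $(\xi_1,\dots,\xi_m)$. If $\delta p\le\epsilon^2$, then $I(\xi;Y)\le8m^2\epsilon^2/\gamma^2$.*

*Proof.* Discard outputs of probability zero. Then $q_y(\xi)=\Pr[Y=y\mid\xi]$ is smooth and positive, and differentiating the Gaussian density gives
$$\nabla q_y(\xi)=\frac{\sqrt{1-\gamma^2}}\gamma\sum_i\mathbb E[\omega_i\mathbf 1\{Y=y\}\mid\xi].$$
Put $h_i=\mathbb E[\omega_i\mid\xi,Y]$. By the log-Sobolev inequality,
$$I(\xi;Y)=\sum_y\mathbb E\Big[q_y\log\frac{q_y}{\mathbb Eq_y}\Big]\le\frac1{2\gamma^2}\,\mathbb E\Big\|\sum_ih_i\Big\|^2.$$
It suffices to show that $(\mathbb E\|h_i\|^2)^{1/2}\le4\epsilon$.

Fix $i$ and $\xi$, and let $P_\omega$ be the law of $Y$ given $\xi$ and $\omega_i=\omega$. Then $q=\mathbb E_\omega P_\omega$. Averaging the privacy inequality gives, for all sets $S$,
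$$P_\omega(S)\le e^\epsilon q(S)+\delta,\qquad q(S)\le e^\epsilon P_\omega(S)+\delta.$$
Write $P_\omega(y)/q_y-1=a(y,\omega)+b(y,\omega)$, where $a$ is the left side clipped to $[e^{-\epsilon}-1,e^\epsilon-1]$. Then $|a|\le2\epsilon$ and $\mathbb E_\omega|b|\le\mathbb E_\omega|P_\omega(y)/q_y-1|\le2$. For every $\omega$,
$$\sum_yq_y|b|=\sum_y\big(P_\omega(y)-e^\epsilon q_y\big)_++\sum_y\big(e^{-\epsilon}q_y-P_\omega(y)\big)_+\le2\delta.$$

On the event $Y=y$ we have $h_i=\mathbb E_\omega[\omega a]+\mathbb E_\omega[\omega b]$. Testing against unit vectors shows that the first term has norm at most $2\epsilon$. By Cauchy–Schwarz,
$$\sum_yq_y\|\mathbb E_\omega[\omega b]\|^2\le2\sum_yq_y\,\mathbb E_\omega\big[\|\omega\|^2|b|\big]\le4\delta p\le4\epsilon^2.$$
The triangle inequality in $L^2$ finishes the proof. ∎

*Proof of Theorem 3.* Let $K=\{x\in\mathcal C:F(x)\le F_*+r\}$, with width $w$ and diameter $\Delta$. Let $\tau_0=L/(n\epsilon)$.

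**The sublevel set is wide.** Suppose that $7\sqrt T\,sw\le r$. By concentration and (1), with probability at least $1-e^{-2T}$,
$$\max_{x\in K}s\langle\xi,x-x_*\rangle\le s(w+2\Delta\sqrt T)\le7\sqrt T\,sw\le r.$$
Consider this event. If $x\in\mathcal C$ has $F(x)-F_*=r'>r$, then $x_*+\frac r{r'}(x-x_*)\in K$, so $s\langle\xi,x-x_*\rangle\le r'$. Hence the maximum in Definition 2 is at most $r$.

Off this event, that maximum is at most $sR\|\xi\|$. Cauchy–Schwarz and $s\sqrt p\le L$ give $2r=W_F(s)\le r+LRe^{-T}$, contrary to the hypothesis. Therefore $r<7\sqrt T\,sw$, and so
$$r\le2^{-17}\tau_0w/\ell^{3/2}.\tag{6}$$

**The hard datasets.** Take $m\le\lceil\sqrt p/\epsilon\rceil$, points $u_1,\dots,u_m\in K$, and $0<\alpha\le mL/n$. Append the $L$-Lipschitz losses $\frac{n\alpha}m\|x-u_i\|$, and put
$$G(x)=F(x)-F_*+\frac\alpha m\sum_i\|x-u_i\|.$$
The result is an $r$-extension whenever $\min_{\mathcal C}G\le2r$. Since $m\le n$, the excess risk of $x$ on it is at least $\frac12(G(x)-\min_{\mathcal C}G)$.

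**Case 1: $\Delta\ge16r/\tau_0$.** Take $m=\lfloor1/\epsilon\rfloor$, $\alpha=\tau_0/2$, and $u^+,u^-\in K$ at distance $\Delta$. Let $D^\pm$ be the dataset with all $u_i=u^\pm$. For each sign, $\min G\le r$, and $G(x)\ge4r$ whenever $\|x-u^\pm\|\ge\Delta/2$.

Let $S=\{x:\|x-u^+\|\ge\Delta/2\}$. Outputs in $S$ have excess risk at least $r$ on $D^+$, and outputs outside $S$ have excess risk at least $r$ on $D^-$. If both failures had probability below $1/8$, then applying Definition 1 $m$ times would give
$$\tfrac78<\Pr[\mathcal M(D^-)\in S]\le e^{m\epsilon}\big(\tfrac18+m\delta\big)\le\tfrac e4.$$
This is false, so the theorem holds in this case.

**Case 2: $\Delta<16r/\tau_0$.** Take $u,\theta,v$ from Lemma 3 and set
$$\alpha=16r/v,\qquad N=\alpha/\tau_0,\qquad m=\lceil N/\epsilon\rceil,\qquad\gamma^2=2^{-13}/\ell.$$
Then $\alpha\le mL/n$. Since $v\le\Delta$, we have $N>1$ and $m\epsilon\le2N$. By Lemma 3(i) and (6),
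$$\sqrt p\ge\frac v\theta\ge\frac w{\ell v}=\frac{wN\tau_0}{16\ell r}\ge2^{13}N\sqrt\ell.\tag{7}$$
In particular, $m\le\lceil\sqrt p/\epsilon\rceil$.

Draw $\xi,\xi_1,\dots,\xi_m$ as in Lemma 4 and put $u_i=u(\xi_i)$. Lemma 3(ii) gives $\mathbb E\|u_i-u(\xi)\|\le v/64$. By Markov's inequality, with probability at least $3/4$,
$$\frac1m\sum_i\|u_i-u(\xi)\|\le\frac v{16}.\tag{8}$$

Run the algorithm on this dataset. Let $Y$ be the point closest to $x_{out}$ in a fixed finite $(v/8)$-net of $\mathcal C$. Each $\xi_i$ determines one record, and $\delta p\le\epsilon^2$, so Lemma 4 gives $I(\xi;Y)\le2^{18}N^2\ell$.

Let $B$ be the event $\|u(\xi)-Y\|\le v/2$. Under the product of the laws of $\xi$ and $Y$, Lemma 3(iii) and (7) show that $B$ has probability at most $\exp(-2^{21}N^2\ell)$. Fano's inequality, that is, data processing applied to the indicator of $B$, yields
$$\Pr[B]\le\frac{2^{18}N^2\ell+\log2}{2^{21}N^2\ell}\le\frac14.$$

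So with probability at least $1/2$, both (8) and $\|x_{out}-u(\xi)\|\ge3v/8$ hold. In that case
$$\min_{\mathcal C}G\le G(u(\xi))\le r+\frac{\alpha v}{16}=2r,\qquad G(x_{out})\ge\alpha\Big(\frac{3v}8-\frac v{16}\Big)=5r.$$
The dataset is then an $r$-extension, and the excess risk is at least $r$. Some fixed value of $(\xi,\xi_1,\dots,\xi_m)$ gives this outcome conditional probability at least $1/2$, which completes the proof. ∎

**Corollary 1.** *In the setting of Theorem 3, let $\mathfrak M$ be the infimum over $(\epsilon,\delta)$-DP algorithms of the worst expected excess risk on $r$-extensions of $D$. Then*
$$\frac1{16}W_F(s)\le\mathfrak M\le2W_F(2T\tau)+2^{-T/2}R\big(L+2\tau\sqrt{pT}\big).$$
*Algorithm 1 attains the upper bound for all $D$ simultaneously.*

*Proof.* The lower bound is Theorem 3. The upper bound follows from Theorem 1, inequality (5), and $2r=W_F(s)\le W_F(2T\tau)$. ∎

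For $\delta=n^{-2}$ and $T=O(\log n)$, the two noise levels differ by a factor of $O(\log^{7/2}n)$.

### 3.5 Discussion

*Output perturbation* calibrates isotropic noise to the flattest direction of the objective and then pays for that noise in all directions. It does not benefit from the other directions being well curved.

*Objective perturbation* releases a minimizer $\hat x$ of $F(x)+s\langle\xi,x\rangle$. Since $F(\hat x)-F_*\le-s\langle\xi,\hat x-x_*\rangle$, its expected excess risk is at most $W_F(2s)$. However, its dimension-free privacy proofs need smooth losses with low-rank Hessians (Kifer et al., 2012; Watkins and Arora, 2026).

*Gradient perturbation* obtains the same form of bound for all convex Lipschitz losses. The proof of Lemma 2 explains why: the noise vectors add up to one Gaussian linear term in $\Phi_T$, while privacy is accounted for one step at a time.

Our results have three limitations.

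- The logarithmic gap lies inside the argument of $W_F$. It is a polylogarithmic gap in risk when $W_F$ grows polynomially, but it can be larger for objectives with a sharp minimum.
- Theorem 3 allows arbitrary convex Lipschitz losses as records. For restricted classes, such as losses with nearly low-rank gradients, better bounds are possible (Song et al., 2021; Li et al., 2022), and ours do not subsume them.
- Our guarantees concern gradients of Moreau envelopes. We do not claim them for DP-GD with plain gradients.

## 4 Conclusion

We have shown that the expected width determines the cost of privacy around every convex Lipschitz objective, up to polylogarithmic factors in the noise level, and that one gradient perturbation algorithm attains it. The expected curvature guarantees follow as special cases, with improved rates. It remains open to close the logarithmic gap, to treat population risk, and to evaluate the algorithm empirically.
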